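\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fr}{\widehat{\partial}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Exact convergence rates and limiting directions for a proximal subgradient algorithm with extrapolation}
\author{Claude}
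\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extrapolated proximal subgradient algorithm of Pham, Dao, Shah, Sultanova, Li, and Islam for structured nonconvex nonsmooth problems. Their convergence theorem bounds the error from above in terms of a Kurdyka--{\L}ojasiewicz exponent. For semi-algebraic, and more generally globally subanalytic, data we find the exact sublinear rate, with no additional smoothness. Either the iterates converge linearly, or their distance to the limit $x^*$ lies between two positive multiples of $n^{-1/(p-2)}$, where $p$ belongs to a finite set of rationals determined by the problem and $x^*$. In the second case, if the parameters are constant or converge at a polynomial rate, then $n^{1/(p-2)}(x_n-x^*)$ tends to a nonzero vector, and the secant directions form a sequence of finite length. This is a counterpart of Thom's gradient conjecture for a discrete inertial method with a possibly discontinuous objective and a nonconvex feasible set. Examples show that the conclusions can fail when the assumptions on the data or on the parameters are dropped.
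\end{abstract}

\smallskip
\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 65K05, 49J52, 32B20.

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:P}
\min_{x\in C} F(x):=f(x)+h(Ax)-g(x). \tag{P}
\end{equation}
Here $A\colon\mathcal H\to\mathcal K$ is a linear mapping between Euclidean spaces, $C\subseteq\mathcal H$ is closed, $f\colon\mathcal H\to(-\infty,+\infty]$ is lower semicontinuous with $C\cap\dom f\neq\varnothing$, and $h\colon\mathcal K\to\R$ has an $\ell$-Lipschitz gradient. For some $\beta\geq0$, the function $g+\frac{\beta}{2}\|\cdot\|^2$ is finite and convex on an open convex set $\mathcal O\supseteq C$. Neither $f$ nor $C$ has to be convex, so \eqref{eq:P} includes sparse recovery with nonconvex penalties, optimization over spheres, and power flow models.

Pham, Dao, Shah, Sultanova, Li, and Islam \cite{PDSSLI} solve \eqref{eq:P} by a proximal subgradient algorithm with two extrapolation steps, which is related to the methods of \cite{AN,WCP}. Their main result \cite[Theorem~3.4]{PDSSLI} assumes a bounded level set, step sizes bounded away from zero, a Lipschitz gradient for $g$ on $C\cap\dom f$, and the Kurdyka--{\L}ojasiewicz (KL) property of a merit function. It states that the iterates $x_n$ converge to a stationary point $x^*$. If the KL exponent $\theta$ is at most $1/2$, the convergence is linear, and if $\theta\in(1/2,1)$, then
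\begin{equation}\label{eq:old}
\|x_n-x^*\|=O\big(n^{-\frac{1-\theta}{2\theta-1}}\big)\quad\text{and}\quad |F(x_n)-F(x^*)|=O\big(n^{-\frac{2-2\theta}{2\theta-1}}\big).
\end{equation}

Estimates of this type go back to \cite{AB}. For many descent and inertial methods, the second one is known with the better exponent $1/(2\theta-1)$; see \cite{FGP,JM,Laszlo}. Exponents below $1/2$ are examined in \cite{BMMN}, and merit functions involving a Fenchel conjugate allow a nonsmooth subtracted term in related algorithms \cite{BB,LPT,PDAS}. All these rates are upper bounds. The KL exponent reflects the worst way of approaching $x^*$, so it does not tell us whether a given sequence obeys a power law at all, or whether it approaches $x^*$ from a definite direction. Exact rates have been computed for particular schemes, such as alternating projections between certain convex sets \cite{OSW}.

Much more is known for smooth dynamics in continuous time. Thom's gradient conjecture asserts that the secants of a convergent gradient trajectory of an analytic function have a limit. It was proved by Kurdyka, Mostowski, and Parusi\'nski \cite{KMP} and carried over to polynomially bounded o-minimal structures in \cite{KP}. Choi and Hung \cite{CH} extended it to nonlinear evolution equations and classified the possible rates of convergence. The {\L}ojasiewicz inequality alone does not imply such results \cite{DHL}.

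We obtain results of the same precision for the algorithm of \cite{PDSSLI}. Suppose that the data are semi-algebraic, or more generally globally subanalytic, near $x^*$. This is the standard setting in which a KL exponent is known to exist, and it contains every application in \cite{PDSSLI}. In Theorem~\ref{t:order}, we show that, for all admissible parameters, a sequence that does not converge linearly satisfies the two-sided estimates
\[
\|x_n-x^*\|\asymp n^{-\frac1{p-2}}\quad\text{and}\quad \sup_{k\geq n}|F(x_k)-F(x^*)|\asymp n^{-\frac p{p-2}},
\]
where $2<p\leq1/(1-\theta)$ and $p$ lies in a finite set of rationals that does not depend on the parameters. In Theorem~\ref{t:leading}, we show that, when the parameters converge at a polynomial rate,
\[
x_n=x^*+n^{-\frac1{p-2}}\big(z^*+o(1)\big)\quad\text{for some } z^*\neq0,
\]
and we find the leading term of $F(x_n)-F(x^*)$. To our knowledge, both statements are new even for the proximal point method applied to a nonsmooth semi-algebraic function.

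The plan of the proof comes from \cite{KMP}: we find a characteristic exponent $p$, divide the objective by the $p$th power of a distance, and apply a {\L}ojasiewicz inequality to the quotient. In \cite{KMP} the quotient is differentiated along the trajectory. This cannot be done here, and the usual descent inequality is no substitute because it loses a constant factor. We instead test the proximal subproblem at a feasible point close to a dilation of $x_n$, and we measure the momentum relative to this radial motion. For a Bregman distance adapted to the parameters, this gives an almost monotone quotient under the step size rule of \cite{PDSSLI}.

Section~\ref{sec:prelim} collects the geometric tools. Section~\ref{sec:main} recalls the algorithm and proves the two theorems. Applications and counterexamples are given in Section~\ref{sec:cases}, and Section~\ref{sec:conclusion} concludes.

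\section{Preliminaries}\label{sec:prelim}

We write $a_n\asymp b_n$ if $a_n=O(b_n)$ and $b_n=O(a_n)$ as $n\to+\infty$, and we put $\widehat x:=x/\|x\|$ for $x\neq0$. If $\Phi\colon\mathcal H\to(-\infty,+\infty]$ is finite at $x$, its \emph{Fr\'echet subdifferential} $\Fr\Phi(x)$ consists of the vectors $\zeta$ with $\Phi(y)\geq\Phi(x)+\langle\zeta,y-x\rangle+o(\|y-x\|)$. The \emph{limiting subdifferential} $\partial_L\Phi(x)$ consists of the limits of $\zeta_j\in\Fr\Phi(y_j)$ with $y_j\to x$ and $\Phi(y_j)\to\Phi(x)$. The indicator function of a set $X$ is $\iota_X$. If a curve $x(\cdot)$ and the function $\Phi\circ x$ are both differentiable at $t$, then taking difference quotients from both sides gives
\begin{equation}\label{eq:chain}
(\Phi\circ x)'(t)=\langle\zeta,x'(t)\rangle\quad\text{for all }\zeta\in\Fr\Phi(x(t)).
\end{equation}

In this paper, \emph{definable} means globally subanalytic, that is, definable in the structure $\R_{\rm an}$. Semi-algebraic functions are definable, and so are restrictions of analytic functions to compact balls. We use the following standard facts; see \cite{vdDM}.
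\begin{itemize}
\item Sets given by first-order formulas in definable data are definable. A definable subset of $\R$ is a finite union of points and intervals.
\item (Definable choice) A definable family of nonempty sets has a definable selection.
\item (Puiseux expansion) For small $t>0$, a definable function of $t$ is the sum of a convergent series $\sum_{j\geq j_0}a_jt^{j/k}$, with integers $j_0$ and $k\geq1$, which can be differentiated term by term.
\end{itemize}
In particular, a definable curve in $\mathcal H\setminus\{0\}$ that tends to $0$ can be reparametrized so that $\|x(t)\|=t$. Expanding the bounded curve $x(t)/t$ then gives
\begin{equation}\label{eq:radial}
x(t)-tx'(t)=O(t^{1+\alpha})\quad\text{for some }\alpha>0.
\end{equation}

Our first lemma adapts the characteristic exponents of \cite{KMP} and the Bochnak--{\L}ojasiewicz inequality to nonsmooth functions. Given a definable $\Phi$ with $\Phi(0)=0$ and $K>0$, put
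\[
\Sigma:=\{(x,\zeta):0<\Phi(x)<+\infty,\ \zeta\in\Fr\Phi(x)\},\qquad \Sigma_K:=\{(x,\zeta)\in\Sigma:\|x\|\|\zeta\|\leq K\Phi(x)\}.
\]
Let $\mathcal P(\Phi)$ be the set of limits of $\langle\zeta,x\rangle/\Phi(x)$ along sequences that stay in some $\Sigma_K$ and satisfy $\|x\|+\Phi(x)\to0$.

\begin{lemma}[Characteristic exponents]\label{l:exponents}
The set $\mathcal P(\Phi)$ is a finite, possibly empty, set of positive rationals. Moreover:
\begin{enumerate}
\item\label{l:BL} There is $\kappa>0$ such that $\Phi(x)\leq\kappa\|x\|\|\zeta\|$ for all $(x,\zeta)\in\Sigma$ with $\|x\|+\Phi(x)$ small.
\item\label{l:bands} For every $K>0$, there is $b\geq1$ such that each $(x,\zeta)\in\Sigma_K$ with $\|x\|+\Phi(x)$ small satisfies $b^{-1}\|x\|^p\leq\Phi(x)\leq b\|x\|^p$ for some $p\in\mathcal P(\Phi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a definable curve $(x(t),\zeta(t))\in\Sigma_K$ with $\|x(t)\|=t$ and $\psi(t):=\Phi(x(t))\to0$. Then $\psi(t)\sim at^p$ with $a>0$ and a rational $p>0$. By \eqref{eq:chain}, \eqref{eq:radial}, and the definition of $\Sigma_K$,
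\[
\frac{\langle\zeta(t),x(t)\rangle}{\psi(t)}=\frac{t\psi'(t)}{\psi(t)}+O(t^\alpha)\to p,
\]
so $p\in\mathcal P(\Phi)$. By definable choice, every element of $\mathcal P(\Phi)$ is the limit along such a curve. Thus $\mathcal P(\Phi)$ consists of positive rationals. Being definable, it is finite.

If \ref{l:BL} failed, then $0$ would belong to $\mathcal P(\Phi)$. If \ref{l:bands} failed, definable choice would give a curve as above with $\min\{\psi(t)/t^p,t^p/\psi(t)\}\to0$ for every $p\in\mathcal P(\Phi)$, contrary to the first paragraph.
\end{proof}

The next lemma is a quantitative form of the classical fact that a definable set is close to a cone near each of its points. What matters for us is that the error is proportional to $|\rho|$.

\begin{lemma}[Dilations of a set]\label{l:cone}
Let $X$ be a closed definable subset of a Euclidean space. There are $\alpha,\kappa>0$ such that
\[
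\dist((1+\rho)z,X)\leq\kappa|\rho|\|z\|^{1+\alpha}\quad\text{for all $z\in X$ near $0$ and all }|\rho|\leq1/2.
\]
\end{lemma}
\begin{proof}
Let $\chi(t)$ be the supremum of $|\langle\nu,y\rangle|$ over $y\in X$ with $\|y\|=t$ and unit vectors $\nu\in\Fr\iota_X(y)$, with $\sup\varnothing:=0$. Unless $\chi$ vanishes for all small $t$, we can choose such $y(t)$ and $\nu(t)$ definably with $|\langle\nu(t),y(t)\rangle|\geq\chi(t)/2$. By \eqref{eq:chain}, $\langle\nu(t),y'(t)\rangle=0$. Hence \eqref{eq:radial} gives $\chi(t)=O(t^{1+\alpha})$ for some $\alpha>0$.

Fix $z\in X$ near $0$. The function $\varphi(t):=\dist(tz,X)/t$ is Lipschitz on $[1/2,3/2]$, and $\varphi(1)=0$. Let $t$ be an interior point where $\varphi$ is differentiable. If $\varphi(t)=0$, then $\varphi'(t)=0$. Otherwise, let $y$ be a point of $X$ nearest to $tz$, and put $\nu:=(tz-y)/\|tz-y\|\in\Fr\iota_X(y)$. Since $\varphi(s)\leq\|z-y/s\|$, with equality at $s=t$, we have $\varphi'(t)=\langle\nu,y\rangle/t^2$. Also $\|y\|\leq\|tz\|+\|tz-z\|\leq2\|z\|$. Therefore $|\varphi'|=O(\|z\|^{1+\alpha})$ almost everywhere, and we integrate from $1$ to $1+\rho$.
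\end{proof}

\begin{lemma}[Dilations of mappings and functions]\label{l:dilate}
In each of the following situations, there are $\alpha,\kappa>0$ such that the assertion holds for all $x\neq0$ near $0$ and all $|\rho|\leq1/2$.
\begin{enumerate}
\item\label{l:dilT} Let $T\colon Y\to\mathcal H$ be definable and Lipschitz, with $0\in Y\subseteq\mathcal H$ and $T(0)=0$. If $x,y\in Y$, then
\[
\|T(y)-(1+\rho)T(x)\|\leq\kappa\big(\|y-(1+\rho)x\|+|\rho|\|x\|^{1+\alpha}\big).
\]
\item\label{l:dilV} Let $\B$ be a closed ball centered at $0$, let $V\colon\B\setminus\{0\}\to(-\infty,+\infty]$ be definable and lower semicontinuous, and let $b>0$. If $|V(x)|\leq b$, then there is $y\in\B\setminus\{0\}$ with
\[
\|y-(1+\rho)x\|\leq\kappa|\rho|\|x\|^{1+\alpha}\quad\text{and}\quad V(y)\leq V(x)+\kappa|\rho|\|x\|^\alpha.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:dilT}: Extend $T$ continuously to the closure of $Y$ and apply Lemma~\ref{l:cone} to its graph. This gives a point $(y',T(y'))$ within $O(|\rho|\|x\|^{1+\alpha})$ of $(1+\rho)(x,T(x))$. It remains to use $\|T(y)-T(y')\|=O(\|y-y'\|)$.

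\ref{l:dilV}: Apply Lemma~\ref{l:cone} to the closed set
\[
X:=\{(0,0)\}\cup\{(y,s\|y\|):y\in\B\setminus\{0\},\ V(y)\leq s,\ |s|\leq b\}
\]
and to $z:=(x,V(x)\|x\|)$. We obtain $(y,s\|y\|)\in X$ within $O(|\rho|\|x\|^{1+\alpha})$ of $(1+\rho)z$, and $y\neq0$ when $x$ is small. The first component gives the first estimate. Since
\[
(1+\rho)\|x\|\,|s-V(x)|\leq\big|s\|y\|-(1+\rho)V(x)\|x\|\big|+b\|y-(1+\rho)x\|
\]
and $V(y)\leq s$, the second estimate follows.
\end{proof}

For smooth functions, an inequality of the following type is a key step in \cite{KMP}.

\begin{lemma}[Scaled {\L}ojasiewicz inequality]\label{l:scaled}
Let $V$ be as in Lemma~\ref{l:dilate}\ref{l:dilV} and let $a\in\R$. For every sufficiently small rational $\eta>0$, there are $\vartheta\in[1/2,1)$ and $\varepsilon>0$ such that
\[
\|x\|\|\xi\|\geq(V(x)-a)^\vartheta\quad\text{whenever}\quad 0<\|x\|^\eta\leq V(x)-a\leq\varepsilon\ \text{ and }\ \xi\in\Fr V(x).
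\]
\end{lemma}
\begin{proof}
Take $\alpha$ and $\kappa$ from Lemma~\ref{l:dilate}\ref{l:dilV} with $b=|a|+1$, and let $\eta\leq\alpha/2$. We insert the points $y$ of that lemma into the definition of $\xi\in\Fr V(x)$ and let $\rho\to0$ from each side. This shows that, for small $x$ with $|V(x)|\leq b$,
\begin{equation}\label{eq:euler}
|\langle\xi,x\rangle|\leq\kappa\|x\|^\alpha(1+\|x\|\|\xi\|).
\end{equation}
Let $\chi(s)$ be the infimum of $\|x\|\|\xi\|$ subject to $0<\|x\|^\eta\leq V(x)-a=s$ and $\xi\in\Fr V(x)$. If $\chi(s)=+\infty$ for all small $s>0$, we are done. Otherwise, $\chi(s)$ is finite for all small $s>0$, and we choose admissible $x(s)$ and $\xi(s)$ definably with $m(s):=\|x(s)\|\|\xi(s)\|\leq\chi(s)+s$.

Put $r(s):=\|x(s)\|$, so that $r^\alpha\leq s^2$. Puiseux expansions give $r'/r=O(1/s)$ and $\widehat x\,'=O(s^{q-1})$ for some $q\in(0,1]$. By \eqref{eq:chain} and \eqref{eq:euler},
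\[
1=\langle\xi,x'\rangle=\frac{r'}{r}\langle\xi,x\rangle+r\langle\xi,\widehat x\,'\rangle=O\big(s(1+m(s))+s^{q-1}m(s)\big).
\]
Hence $s^{1-q}=O(m(s))$, and so $\chi(s)\geq m(s)-s\geq s^{1-q/2}$ for small $s$.
\end{proof}

Finally, $\overline x$ is a \emph{stationary point} of \eqref{eq:P} if $0\in\partial_L(F+\iota_C)(\overline x)$, where $F+\iota_C:=+\infty$ outside $C$. A function $\Phi$ has \emph{KL exponent} $\theta\in[0,1)$ at $\overline x\in\dom\Phi$ if there is $\kappa>0$ with
\[
(\Phi(x)-\Phi(\overline x))^\theta\leq\kappa\dist(0,\partial_L\Phi(x))
\]
whenever $x$ is near $\overline x$ and $\Phi(x)-\Phi(\overline x)$ is small and positive. A lower semicontinuous definable function has a KL exponent in $[1/2,1)$ at each point of its domain \cite{BDLS}.

\section{Exact asymptotics of the proximal subgradient algorithm}\label{sec:main}

Put $H:=h\circ A$ and $L:=\ell\|A\|^2$, so that $\nabla H$ is $L$-Lipschitz. The method below is \cite[Algorithm~3.1]{PDSSLI}, with the same range of parameters.

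\begin{algorithm}[Proximal subgradient algorithm with extrapolation]\label{algo}\leavevmode
\begin{description}
\item[Step 1.] Fix $\overline\lambda,\overline\mu\geq0$, $\delta>0$, and $x_{-1}=x_0\in C$.
\item[Step 2.] For $n=0,1,\dots$, take $\tau_n>0$ with $1/\tau_n\geq\beta+2\delta+L(2\overline\lambda+1)+2\overline\mu$, together with $\lambda_n\in[0,\overline\lambda]$, $\mu_n\in[0,\overline\mu\tau_n]$, and $g_n\in\partial_Lg(x_n)$. With $d_n:=x_n-x_{n-1}$, $u_n:=x_n+\lambda_nd_n$, and $v_n:=x_n+\mu_nd_n$, find
\[
x_{n+1}\in\argmin_{x\in C}\Big(f(x)+\langle\nabla H(u_n)-g_n,x\rangle+\frac1{2\tau_n}\|x-v_n\|^2\Big).
\]
\end{description}
\end{algorithm}

We fix a sequence $(x_n)$ produced by Algorithm~\ref{algo} and work with the following assumptions.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $\liminf_{n\to+\infty}\tau_n>0$, and $(x_n)$ has a cluster point $x^*$.
\item\label{A2} For some closed ball $\B\subseteq\mathcal O$ centered at $x^*$, the function $g$ is differentiable at each point of $D:=\B\cap C\cap\dom f$, and $\nabla g$ is Lipschitz on $D$.
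\item\label{A3} The restrictions of $f+\iota_C$, $H$, and $g$ to some neighborhood of $\B$ are definable.
\end{enumerate}

\begin{remark}[Discussion of the assumptions]
Conditions \ref{A1} and \ref{A2} follow from the hypotheses of \cite[Theorem~3.4]{PDSSLI}. Condition \ref{A3} takes the place of the assumption there that
\[
G(x,y):=F(x)+\iota_C(x)+c\|x-y\|^2,\qquad c:=\tfrac12(L\overline\lambda+\overline\mu),
\]
has a KL exponent. It is a stronger condition, and Example~\ref{ex:log} shows that a KL exponent would not suffice. Since $\partial_LG(x,x)=\partial_L(F+\iota_C)(x)\times\{0\}$, any KL exponent of $G$ at $(x^*,x^*)$ is also one of $F+\iota_C$ at $x^*$.
\end{remark}

The next lemma extends the descent estimate of \cite[Theorem~3.3]{PDSSLI} to an arbitrary comparison point. We use the notation
\[
\Phi:=F+\iota_C-F(x^*),\qquad E_n:=\Phi(x_n)+(c+\tfrac\delta2)\|d_n\|^2,\qquad \Delta_n:=E_n-E_{n+1},\qquad r_n:=\|x_n-x^*\|.
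\]

\begin{lemma}[Comparison and descent]\label{l:descent}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}
\item\label{l:compare} Let $y\in C\cap\dom f$ and $g_y\in\partial_Lg(y)$, and put $S_n(y):=\nabla H(u_n)-\nabla H(y)+g_y-g_n+(y-v_n)/\tau_n$. Then
\begin{equation}\label{eq:compare}
F(x_{n+1})\leq F(y)-\langle S_n(y),x_{n+1}-y\rangle-(\delta+2c)\|x_{n+1}-y\|^2.
\end{equation}
\item\label{l:energy} We have $x^*\in D$ and $E_n\downarrow0$. There is $M\geq1$ such that, for all $n\geq1$,
\begin{equation}\label{eq:energy}
\|d_n\|^2+\|d_{n+1}\|^2\leq M\Delta_n\quad\text{and}\quad E_n-M\Delta_n\leq\Phi(x_{n+1})\leq E_{n+1},
\end{equation}
and, whenever $x_n,x_{n+1}\in\B$,
\begin{equation}\label{eq:subgrad}
\zeta_{n+1}:=-S_n(x_{n+1})\in\Fr\Phi(x_{n+1})\quad\text{and}\quad\|\zeta_{n+1}\|^2\leq M\Delta_n.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:compare}: Put $w:=x_{n+1}-y$. The minimality of $x_{n+1}$, the Lipschitz continuity of $\nabla H$, and the weak convexity of $g$ give, respectively,
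\begin{align*}
f(x_{n+1})&\leq f(y)-\langle\nabla H(u_n)-g_n+(y-v_n)/\tau_n,w\rangle-\tfrac1{2\tau_n}\|w\|^2,\\
H(x_{n+1})&\leq H(y)+\langle\nabla H(y),w\rangle+\tfrac L2\|w\|^2,\\
-g(x_{n+1})&\leq-g(y)-\langle g_y,w\rangle+\tfrac\beta2\|w\|^2.
\end{align*}
We add these and use $1/\tau_n-L-\beta\geq2\delta+4c$.

\ref{l:energy}: For $y=x_n$ and $g_y=g_n$, we have $\|S_n(x_n)\|\leq2c\|d_n\|$. Thus \eqref{eq:compare} yields
\[
F(x_{n+1})+(c+\delta)\|d_{n+1}\|^2\leq F(x_n)+c\|d_n\|^2,
\]
so $F(x_n)+(c+\frac\delta2)\|d_n\|^2$ decreases at step $n$ by at least $\frac\delta2(\|d_n\|^2+\|d_{n+1}\|^2)$. Let $x_{n_j+1}\to x^*$. By lower semicontinuity, the decreasing sequence has a limit that is at least $F(x^*)$. Hence $x^*\in D$ and $d_n\to0$. The vectors $S_{n_j}(x^*)$ are bounded because $g$ is locally Lipschitz. So \eqref{eq:compare} with $y=x^*$ shows that the limit equals $F(x^*)$. This proves that $E_n\downarrow0$, and \eqref{eq:energy} follows for large enough $M$.

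On $D$ we have $\partial_Lg=\{\nabla g\}$, and $S_n$ is Lipschitz there uniformly in $n$. The inclusion in \eqref{eq:subgrad} is the optimality condition for $x_{n+1}$. The bound follows from $\|S_n(x_{n+1})\|\leq2c\|d_n\|+O(\|d_{n+1}\|)$ after increasing $M$.
\end{proof}

The following upper bounds are obtained by the usual argument of \cite{AB,ABS,FGP}. We include it because we apply it with several values of $\theta$.

\begin{lemma}[Upper bounds]\label{l:upper}
Assume \ref{A1} and \ref{A2}, and let $\theta\in[1/2,1)$.
\begin{enumerate}
\item\label{l:rates} If $E_n^{2\theta}=O(\Delta_n)$, then $x_n\to x^*$, the point $x^*$ is stationary, and
\[
r_n\leq\sum_{k\geq n}\|d_{k+1}\|=O(E_n^{1-\theta}),\qquad |\Phi(x_n)|=O(E_n).
\]
Moreover, $E_n$ decays geometrically if $\theta=1/2$, and $E_n=O(n^{-1/(2\theta-1)})$ otherwise.
\item\label{l:KL} If $\Phi$ has KL exponent $\theta$ at $x^*$, then $E_n^{2\theta}=O(\Delta_n)$.
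\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:rates}: By \eqref{eq:energy} and the concavity of $t\mapsto t^{1-\theta}$, each index with $E_n^{2\theta}\leq\kappa\Delta_n$ satisfies
\begin{equation}\label{eq:length}
\|d_{n+1}\|\leq\frac{\sqrt{M\kappa}}{1-\theta}\big(E_n^{1-\theta}-E_{n+1}^{1-\theta}\big).
\end{equation}
Summation gives convergence and the bound on the length. The bound on $\Phi(x_n)$ follows from $\|d_n\|^2\leq ME_n$, and stationarity follows from \eqref{eq:subgrad}. If $\theta=1/2$, then $E_{n+1}\leq(1-1/\kappa)E_n$. If $\theta>1/2$ and $E_{n+1}>0$, convexity gives $E_{n+1}^{1-2\theta}-E_n^{1-2\theta}\geq(2\theta-1)/\kappa$.

\ref{l:KL}: Since $d_n\to0$ and $E_n\to0$, there is a ball $\B'$ centered at $x^*$ such that, for all large $n$ with $x_n\in\B'$, the KL inequality and \eqref{eq:subgrad} give
\[
E_n\leq\max\{\Phi(x_{n+1}),0\}+M\Delta_n=O\big(\Delta_n^{1/(2\theta)}\big).
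\]
So \eqref{eq:length} holds at these indices with a fixed $\kappa$. Start from a large index at which $r_n$ and $E_n$ are small. By induction and \eqref{eq:length}, the sequence never leaves $\B'$ afterwards.
\end{proof}

Under \ref{A3}, let $\mathcal P$ be the finite set that Lemma~\ref{l:exponents} associates with $x\mapsto(\Phi+\iota_{\B})(x^*+x)$. It depends only on the germ of $F+\iota_C$ at $x^*$. In particular, it is independent of the parameters and of the way $F$ is split into $f$, $H$, and $g$.

\begin{theorem}[Exact order of convergence]\label{t:order}
Assume \ref{A1}--\ref{A3}. Then $(x_n)$ converges to $x^*$, which is a stationary point of \eqref{eq:P}, and exactly one of the following holds.
\begin{enumerate}
\item\label{t:fast} There is $\omega\in(0,1)$ such that $\|x_n-x^*\|+|F(x_n)-F(x^*)|=O(\omega^n)$.
\item\label{t:slow} There is $p\in\mathcal P$ with $p>2$ such that
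\[
\|x_n-x^*\|\asymp\sum_{k\geq n}\|x_{k+1}-x_k\|\asymp n^{-\frac1{p-2}}\quad\text{and}\quad E_n\asymp\sup_{k\geq n}|F(x_k)-F(x^*)|\asymp n^{-\frac p{p-2}}.
\]
\end{enumerate}
In case \ref{t:slow}, $p\leq1/(1-\theta)$ for every KL exponent $\theta\in[1/2,1)$ of $F+\iota_C$ at $x^*$.
\end{theorem}
\begin{proof}
We may assume that $x^*=0$. Let $\theta\in[1/2,1)$ be a KL exponent of $\Phi$ at $0$. By Lemma~\ref{l:upper}, $x_n\to0$, the limit is stationary, and
\begin{equation}\label{eq:apriori}
r_n=O(E_n^{1-\theta}).
\end{equation}
If some $E_n$ vanishes, the sequence is eventually constant. So we assume that $E_n>0$ for all $n$. From \eqref{eq:energy}, \eqref{eq:subgrad}, and Lemma~\ref{l:exponents}\ref{l:BL}, we get $E_n=O(r_{n+1}\sqrt{\Delta_n}+\Delta_n)$. Since $\Delta_n\leq E_n$ and $E_{n+1}\leq E_n$, it follows that, for every $p\geq2$,
\begin{equation}\label{eq:boot}
r_n=O(E_n^{1/p})\quad\Longrightarrow\quad E_n^{2-2/p}=O(\Delta_n).
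\end{equation}

\emph{Step 1: Two kinds of iterations.} Fix $m$ larger than $1/(1-\theta)$ and than every element of $\mathcal P$. Let $b$ be given by Lemma~\ref{l:exponents}\ref{l:bands} for $K:=2mM$. Choose $\varepsilon>0$ with $8m^2M^2\varepsilon\leq1$ and $4\varepsilon b<1$. Consider a large index $n$ such that
\begin{equation}\label{eq:flat}
E_n\leq\varepsilon r_n^2.
\end{equation}
Then $\|d_{n+1}\|\leq\sqrt{M\varepsilon}\,r_n\leq r_n/2$. Hence $r_n/2\leq r_{n+1}\leq2r_n$ and $E_n\leq4\varepsilon r_{n+1}^2$.

Call $n$ \emph{steep} if $r_{n+1}\sqrt{\Delta_n}\geq m\sqrt M E_n$. In this case $m\|d_{n+1}\|/r_{n+1}\leq\Delta_n/E_n$. For $j\in[0,m]$, we obtain $(r_n/r_{n+1})^j\leq\exp(\Delta_n/E_n)\leq E_n/E_{n+1}$, that is,
\begin{equation}\label{eq:steep}
E_{n+1}/r_{n+1}^j\leq E_n/r_n^j\quad\text{for all }j\in[0,m].
\end{equation}

Otherwise, call $n$ \emph{shallow}. Then $M\Delta_n\leq m^2M^2E_n^2/r_{n+1}^2\leq E_n/2$. By \eqref{eq:energy} and \eqref{eq:subgrad},
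\[
E_n/2\leq\Phi(x_{n+1})\leq E_{n+1}\leq E_n\quad\text{and}\quad r_{n+1}\|\zeta_{n+1}\|\leq mME_n\leq K\Phi(x_{n+1}).
\]
Lemma~\ref{l:exponents}\ref{l:bands} gives $p_n\in\mathcal P$ with $b^{-1}\leq\Phi(x_{n+1})/r_{n+1}^{p_n}\leq b$. As $\Phi(x_{n+1})\leq4\varepsilon r_{n+1}^2<r_{n+1}^2/b$ and $r_{n+1}<1$, we must have $p_n>2$. With $B:=2^{m+1}b$, it follows that
\begin{equation}\label{eq:shallow}
B^{-1}\leq E_i/r_i^{p_n}\leq B\quad\text{for }i\in\{n,n+1\}.
\end{equation}

In both cases, \eqref{eq:flat} passes from $n$ to $n+1$ once $n$ is large. For steep $n$ we use \eqref{eq:steep} with $j=2$, and for shallow $n$ we use \eqref{eq:shallow} and the finiteness of $\mathcal P$. Thus \eqref{eq:flat} either fails for all large $n$ or holds for all large $n$. In the first case, \eqref{eq:boot} with $p=2$ and Lemma~\ref{l:upper}\ref{l:rates} give \ref{t:fast}. We assume the second case from now on.

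\emph{Step 2: Selection of the exponent.} There are infinitely many shallow indices. Otherwise, \eqref{eq:steep} and \eqref{eq:apriori} would give $E_n=O(r_n^m)=O(E_n^{m(1-\theta)})$, which is impossible because $m(1-\theta)>1$. Let $n<n'$ be consecutive large shallow indices. By \eqref{eq:steep} and \eqref{eq:shallow},
\begin{equation}\label{eq:between}
B^{-1}r_{n'}^{p_{n'}-p_n}\leq E_{n'}/r_{n'}^{p_n}\leq E_i/r_i^{p_n}\leq E_{n+1}/r_{n+1}^{p_n}\leq B\quad\text{for }n<i\leq n'.
\end{equation}
Since $r_{n'}\to0$ and $\mathcal P$ is finite, this forces $p_{n'}\geq p_n$ when $n$ is large. So the exponents $p_n$ are eventually equal to a single $p>2$, and \eqref{eq:between} becomes $E_n\asymp r_n^p$. Comparison with \eqref{eq:apriori} gives $p\leq1/(1-\theta)$.

\emph{Step 3: The rates.} By \eqref{eq:boot}, Lemma~\ref{l:upper}\ref{l:rates} applies with $1-1/p$ in place of $\theta$. Hence $E_n=O(n^{-p/(p-2)})$ and $\sum_{k\geq n}\|d_{k+1}\|\asymp r_n$.

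For the lower bound, note that $\|d_{n+1}\|=O(r_n^{p/2})$, so $r_{n+1}/r_n\to1$. Discard the finitely many indices at which \eqref{eq:flat} fails, and let $n_j$ be the first index with $r_n\leq2^{-j}$. Then $r_{n_j}\sim2^{-j}$. For large $j$, the Cauchy--Schwarz inequality and \eqref{eq:energy} give
\[
4^{-j-2}\leq(r_{n_j}-r_{n_{j+1}})^2\leq(n_{j+1}-n_j)ME_{n_j}=O(n_{j+1}2^{-jp}).
\]
Thus $2^{j(p-2)}=O(n_{j+1})$. If $2^{-j-2}<r_n\leq2^{-j-1}$, then $n\geq n_{j+1}$, and so $r_n^{2-p}=O(n)$. This proves the estimates for $r_n$ and $E_n$.

Finally, $|\Phi(x_k)|=O(E_k)$. For large $n$, some $k\in[n,2n]$ satisfies $M\Delta_k\leq E_k/2$, since otherwise $E_{2n}\leq(1-\frac1{2M})^nE_n$. For this $k$, \eqref{eq:energy} gives $\Phi(x_{k+1})\geq E_{2n}/2$. Hence $\sup_{k\geq n}|\Phi(x_k)|\asymp E_n$.
\end{proof}

To identify the leading term in the sublinear case, we assume that the parameters settle down.
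\begin{enumerate}[label=\textup{(A\arabic*)},start=4]
\item\label{A4} There are $\tau,\lambda,\mu$ and $\sigma>0$ such that $|\tau_n-\tau|+|\lambda_n-\lambda|+|\mu_n-\mu|=O(n^{-\sigma})$.
\end{enumerate}
The appropriate measure of distance to $x^*$ is then the Bregman distance
\begin{equation}\label{eq:Q}
Q(x):=\Psi(x)-\Psi(x^*)-\langle\nabla\Psi(x^*),x-x^*\rangle,\quad\text{where}\quad\Psi:=\frac{1-\mu}{2\tau}\|\cdot\|^2-(1-\lambda)H+g.
\end{equation}

\begin{theorem}[Leading term and limiting direction]\label{t:leading}
Assume \ref{A1}--\ref{A4}, and suppose that case \ref{t:slow} of Theorem~\ref{t:order} occurs with exponent $p$. Then the following hold.
\begin{enumerate}
\item\label{t:secant} The secant directions have finite length: for large $n_0$,
\[
\sum_{n\geq n_0}\left\|\frac{x_{n+1}-x^*}{\|x_{n+1}-x^*\|}-\frac{x_n-x^*}{\|x_n-x^*\|}\right\|<+\infty.
\]
\item\label{t:vector} The sequence $n^{\frac1{p-2}}(x_n-x^*)$ converges to a nonzero vector.
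\item\label{t:value} The sequence $n^{\frac p{p-2}}(F(x_n)-F(x^*))$ converges to a positive number, and
\[
F(x_n)-F(x^*)\sim\frac{2}{p(p-2)}\cdot\frac{Q(x_n)}{n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $x^*=0$. Moving the affine parts of $H$ and $g$ at $0$ into $f$ changes neither $F$ nor the iterates. We may therefore assume that $H$, $g$, and their gradients vanish at $0$, so that $Q=\Psi$. All estimates below are for large $n$.

\emph{Step 1: Notation and orders of magnitude.} The step size rule gives $(1-\mu)/\tau-|1-\lambda|L-\beta\geq2\delta$. Hence $Q$ is strongly convex on $\B$, and $Q\geq\delta\|\cdot\|^2$ there. For $x,y\in D$, convexity and \ref{A2} give
\begin{equation}\label{eq:taylorQ}
0\leq Q(y)-Q(x)-\langle\nabla Q(x),y-x\rangle\leq\langle\nabla Q(y)-\nabla Q(x),y-x\rangle=O(\|y-x\|^2).
\end{equation}
In particular, $Q(x)=O(\|x\|^2)$ and $\nabla Q(x)=O(\|x\|)$ on $D$. Put $N:=Q^{p/2}$ and $V:=\Phi/N$ on $\B\setminus\{0\}$. The function $V$ is lower semicontinuous, and it is definable because $p$ is rational. By Theorem~\ref{t:order}, $N_n:=N(x_n)\asymp r_n^p$, $r_n^{p-2}\asymp1/n$, and $V_n:=V(x_n)$ is bounded. Define
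\[
\rho_n:=-\tfrac p2V_nQ(x_n)^{p/2-1},\qquad e_n:=\rho_nx_n,\qquad w_n:=d_n-e_n,\qquad t_n:=r_n^{p-1}+\sqrt{\Delta_n}.
\]
Here $e_n$ is the predicted radial displacement, and $w_n$ is the deviation from it. We have $\rho_n=O(r_n^{p-2})$ and
\begin{equation}\label{eq:rho}
\rho_n\nabla Q(x_n)=-V_n\nabla N(x_n).
\end{equation}

Choose $0<\alpha\leq\min\{p/2-1,\sigma(p-2)\}$ so small that Lemma~\ref{l:dilate} holds with this $\alpha$ for $\nabla H$ on $\B$, for $\nabla g$ on $D$, and for $V$ with $b>\limsup|V_n|$. The vectors $d_n$, $d_{n+1}$, $e_n$, $w_n$, and $w_{n+1}$ are all $O(t_n)$, and $t_n=O(r_n^{p/2})=O(r_n^{1+\alpha})$. For $y\in D$ with $y-x_n=O(t_n)$, we deduce from \eqref{eq:taylorQ} and the Lipschitz continuity of $\nabla Q$ on $D$ that
\begin{equation}\label{eq:taylorN}
N(y)=N_n+\langle\nabla N(x_n),y-x_n\rangle+O(r_n^{p-2}t_n^2),\qquad\nabla N(y)=\nabla N(x_n)+O(r_n^{p-2}t_n).
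\end{equation}
Thus $N_{n+1}-N_n=O(r_n^{p-1}t_n)$, which is both $O(t_n^2)$ and $O(r_n^\alpha N_n)$. Also $\Phi(x_{n+1})-\Phi(x_n)=O(\Delta_n)$ by \eqref{eq:energy}. Hence $V_{n+1}-V_n=O(t_n^2/r_n^p)$. Since $r_n^{p-2}t_n\leq t_n^2/r_n=O(r_n^\alpha t_n)$, it follows that
\begin{equation}\label{eq:slowvar}
e_{n+1}-e_n=O(r_n^\alpha t_n),\qquad V_{n+1}\nabla N(x_{n+1})-V_n\nabla N(x_n)=O(r_n^\alpha t_n).
\end{equation}

\emph{Step 2: An almost monotone quotient.} Lemma~\ref{l:dilate}\ref{l:dilV} with $x=x_n$ and $\rho=\rho_n$ gives a point $y_n$ with $V(y_n)\leq V_n+O(r_n^{p-2+\alpha})$. In particular, $y_n\in D$. Using $r_n^{p-1}\leq t_n$ and \eqref{eq:slowvar}, we have
\begin{equation}\label{eq:y}
y_n=x_n+e_n+O(r_n^\alpha t_n),\quad x_{n+1}-y_n=w_{n+1}+O(r_n^\alpha t_n),\quad \Phi(y_n)\leq V_nN(y_n)+O(r_n^\alpha t_n^2).
\end{equation}
By Lemma~\ref{l:dilate}\ref{l:dilT} and the definition of $v_n$,
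\begin{align*}
\nabla H(x_n+\lambda_ne_n)-\nabla H(y_n)&=-(1-\lambda_n)\rho_n\nabla H(x_n)+O(r_n^\alpha t_n),\\
\nabla g(y_n)-\nabla g(x_n)&=\rho_n\nabla g(x_n)+O(r_n^\alpha t_n),\\
\frac{y_n-v_n}{\tau_n}&=\frac{1-\mu_n}{\tau_n}\rho_nx_n-\frac{\mu_n}{\tau_n}w_n+O(r_n^\alpha t_n).
\end{align*}
In the terms containing $\rho_n$, we may replace the parameters by their limits, since $n^{-\sigma}=O(r_n^\alpha)$. Adding the three identities and using \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:S}
S_n(y_n)=-V_n\nabla N(x_n)+R_n+O(r_n^\alpha t_n),
\end{equation}
where $R_n:=\nabla H(u_n)-\nabla H(x_n+\lambda_ne_n)-\frac{\mu_n}{\tau_n}w_n$. As $u_n-(x_n+\lambda_ne_n)=\lambda_nw_n$, we have $\|R_n\|\leq2c\|w_n\|$.

Now apply \eqref{eq:compare} with $y=y_n$. By \eqref{eq:taylorN} and \eqref{eq:y},
\[
\Phi(y_n)+V_n\langle\nabla N(x_n),x_{n+1}-y_n\rangle\leq V_nN_{n+1}+O(r_n^\alpha t_n^2).
\]
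Together with \eqref{eq:y} and \eqref{eq:S}, this gives
\begin{align*}
N_{n+1}(V_{n+1}-V_n)&\leq2c\|w_n\|\|w_{n+1}\|-(\delta+2c)\|w_{n+1}\|^2+O(r_n^\alpha t_n^2)\\
&\leq c\|w_n\|^2-(\delta+c)\|w_{n+1}\|^2+O(r_n^\alpha t_n^2).
\end{align*}
Put
\[
U_n:=V_n+(c+\tfrac\delta2)\frac{\|w_n\|^2}{N_n},\qquad W_n:=\frac{\|w_n\|^2+\|w_{n+1}\|^2}{N_{n+1}},\qquad\varepsilon_n:=r_n^{\alpha-p}t_n^2.
\]
Dividing by $N_{n+1}=N_n(1+O(r_n^\alpha))$, we find $\kappa>0$ such that
\begin{equation}\label{eq:monotone}
U_{n+1}+\tfrac\delta2W_n\leq U_n+\kappa\varepsilon_n.
\end{equation}
By Theorem~\ref{t:order}, $\sum_{k=n}^{2n}t_k^2/r_k^p=O(nr_n^{p-2}+E_n/r_n^p)=O(1)$. Summing over dyadic blocks gives $\sum_{k\geq n}\varepsilon_k=O(r_n^\alpha)$. Since $(U_n)$ is bounded below, \eqref{eq:monotone} shows that $U_n$ converges to some $a\in\R$ and that $W_n\to0$. Hence $V_n\to a$ as well.

\emph{Step 3: A subgradient of the quotient.} The mappings $S_n$ are uniformly Lipschitz on $D$. So \eqref{eq:subgrad}, \eqref{eq:slowvar}, \eqref{eq:y}, and \eqref{eq:S} give
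\[
\zeta_{n+1}-V_{n+1}\nabla N(x_{n+1})=O\big(\|w_n\|+\|w_{n+1}\|+r_n^\alpha t_n\big).
\]
Let $\xi_{n+1}$ be the left-hand side divided by $N_{n+1}$. The identity $V-V_{n+1}=(\Phi-V_{n+1}N)/N$ shows that $\xi_{n+1}\in\Fr V(x_{n+1})$. As $r_n^{2-p}\asymp n$, we obtain
\begin{equation}\label{eq:xi}
r_{n+1}^2\|\xi_{n+1}\|^2=O\big(n(W_n+\varepsilon_n)\big).
\end{equation}

\emph{Step 4: Finite length of the directions.} Take $\eta\leq\alpha$ and $\vartheta$ as in Lemma~\ref{l:scaled}, applied to $V$ and $a$. Following the control function of \cite{KMP}, we add a small power of the distance, here written as a power of $n$:
\[
Z_n:=U_n-a+2\kappa\sum_{k\geq n}\varepsilon_k+n^{-\frac\eta{p-2}},\qquad\Gamma_n:=Z_n-Z_{n+1}.
\]
By \eqref{eq:monotone}, $Z_n$ decreases strictly to $0$, and
\begin{equation}\label{eq:Gamma}
W_n+\varepsilon_n+r_n^\eta/n=O(\Gamma_n).
\end{equation}
Consequently,
\[
Z_n=\Gamma_n+Z_{n+1}\leq V_{n+1}-a+O(\Gamma_n+W_n+r_n^\eta)\leq V_{n+1}-a+O(n\Gamma_n).
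\]
If $V_{n+1}-a<r_{n+1}^\eta$, then $Z_n=O(n\Gamma_n)$ by \eqref{eq:Gamma}. Otherwise, Lemma~\ref{l:scaled}, \eqref{eq:xi}, and \eqref{eq:Gamma} give $(V_{n+1}-a)^{2\vartheta}=O(n\Gamma_n)$. Since $2\vartheta\geq1$ and $Z_n\to0$, we have $Z_n^{2\vartheta}=O(n\Gamma_n)$ in both cases. Therefore,
\[
\frac{\|w_n\|}{r_n}=O\big(\sqrt{W_n/n}\big)=O\Big(\frac{\Gamma_n}{\sqrt{n\Gamma_n}}\Big)=O\big(\Gamma_nZ_n^{-\vartheta}\big)=O\big(Z_n^{1-\vartheta}-Z_{n+1}^{1-\vartheta}\big),
\]
and so
\begin{equation}\label{eq:summable}
\sum_n\|w_n\|/r_n<+\infty.
\end{equation}
The identity $x_{n-1}=(1-\rho_n)x_n-w_n$ gives $\|\widehat x_{n-1}-\widehat x_n\|=O(\|w_n\|/r_n)$. This proves \ref{t:secant}.

\emph{Step 5: The radial equation.} Let $\nu:=\lim\widehat x_n$. By definable choice, there is a definable curve $y(t)\in D$ with $\|y(t)\|=t$ and $y(t)/t\to\nu$. The bounded definable function $Q(y(t))/t^2$ has a limit $q\geq\delta$ as $t\downarrow0$. Since $x_n-y(r_n)=o(r_n)$, we see from \eqref{eq:taylorQ} that $Q(x_n)/r_n^2\to q$. Hence
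\[
-(p-2)\rho_nr_n^{2-p}\to\Lambda:=\tfrac12p(p-2)\,a\,q^{p/2-1}.
\]
From $r_{n-1}=r_n(1-\rho_n+O(\|w_n\|/r_n))$, $\rho_n=O(1/n)$, and $r_n^{2-p}\asymp n$, we get
\[
r_n^{2-p}-r_{n-1}^{2-p}=-(p-2)\rho_nr_n^{2-p}+O\big(n\|w_n\|/r_n+1/n\big).
\]
We sum these identities and divide by $n$. By \eqref{eq:summable} and Kronecker's lemma, the error terms contribute $o(1)$, so $r_n^{2-p}/n\to\Lambda$. Theorem~\ref{t:order} forces $\Lambda>0$, and hence $a>0$. Thus $n^{1/(p-2)}x_n\to\Lambda^{-1/(p-2)}\nu$, which is \ref{t:vector}. Finally, $\Phi(x_n)=V_nQ(x_n)^{p/2}\sim aq^{p/2}r_n^p$ and
\[
\frac{n\Phi(x_n)}{Q(x_n)}\to\frac{aq^{p/2-1}}{\Lambda}=\frac2{p(p-2)}.
\]
This proves \ref{t:value}.
\end{proof}

\begin{remark}[Consequences and admissible parameters]\leavevmode
\begin{enumerate}
\item By Theorem~\ref{t:order}, the first bound in \eqref{eq:old} has the correct order precisely for the sequences with $p=1/(1-\theta)$. The second bound is always too large by a factor of order at least $n$.
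\item There are no intermediate rates. If $\liminf_{n\to+\infty}n^{1/(p-2)}\|x_n-x^*\|=0$ for each $p\in\mathcal P$ with $p>2$, then the convergence is linear.
\item Assumption \ref{A4} holds for constant parameters. It also holds, with $\sigma=1$, for a constant step size combined with the FISTA-type rule of \cite[Remark~3.2]{PDSSLI}. There $\lambda_n$ and $\mu_n$ are fixed multiples of $(\kappa_{n-1}-1)/\kappa_n$, and $\frac12\leq\kappa_n-\kappa_{n-1}\leq1$ for $n\geq1$. The periodically restarted rule is covered by Theorem~\ref{t:order}, but not by Theorem~\ref{t:leading}.
\end{enumerate}
\end{remark}

\section{Case studies}\label{sec:cases}

\subsection{Sparse recovery, power flow, and a spherical constraint}

The compressed sensing model in \cite{PDSSLI} has $f=\gamma\|\cdot\|_1$ and $g=\gamma\|\cdot\|$, with a least squares or Lorentzian loss $h$. Both losses are analytic, so \ref{A2} and \ref{A3} hold at every $x^*\neq0$. The power flow models in \cite{PDSSLI} have quadratic $h$ and $g$ and semi-algebraic constraints, so these assumptions hold at every feasible point.

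The constants can sometimes be computed explicitly. Let $C$ be the unit circle in $\R^2$, let $f=g=0$, and let $H(s,t)=\frac12(t-1)^2$. With $x^*=(0,1)$, we have $F(x)=\frac18\|x-x^*\|^4$ on $C$. So the only possible exponent is $p=4$, and $Q(x)\sim\frac{1-\mu}{2\tau}\|x-x^*\|^2$ as $x\to x^*$ in $C$. Under \ref{A1} and \ref{A4}, Theorem~\ref{t:leading}\ref{t:value} shows that every sequence that converges to $x^*$, but not linearly, satisfies
\[
\|x_n-x^*\|\sim\sqrt{\frac{1-\mu}{\tau n}}\quad\text{and}\quad F(x_n)\sim\frac{(1-\mu)^2}{8\tau^2n^2}.
\]
Here $\mu$ improves the leading constant, while $\lambda$ has no effect on it for a given $\tau$. The best that \eqref{eq:old} gives for the values is $O(1/n)$.

\subsection{The role of the assumptions}

In the following examples, $h=0$ and $\beta=0$.

\begin{example}[A KL exponent does not give a power law]\label{ex:log}
Let $C=[0,1/2]$, $g=0$, and $f(x)=\int_0^xs^3/\log(1/s)\,ds$ on $C$. Every $\theta\in(3/4,1)$ is a KL exponent at $0$. Take $\tau_n=1$, $\delta=1/2$, $\overline\lambda=\overline\mu=0$, and $x_0>0$. Then $x_n=x_{n+1}+f'(x_{n+1})$, so $x_n\downarrow0$ and $x_{n+1}/x_n\to1$. By the mean value theorem, the increments of $x_n^{-2}\log(1/x_n)$ tend to $2$. Hence $x_n^2\sim(\log n)/(4n)$, and neither alternative of Theorem~\ref{t:order} holds.
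\end{example}

\begin{example}[Varying parameters can destroy the limiting direction]
Let $C=\R^2$, $g(s,t)=t^2/2$, and $f(x)=g(x)+\frac14\langle Px,x\rangle^2$, where $P=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. Take $\delta=1/2$, $\overline\lambda=\overline\mu=0$, $\tau_n\in\{1/2,1\}$, and $x_0\neq0$. With $J_\tau:=\operatorname{diag}(1/\tau,1+1/\tau)$, the iteration reads
\[
x_n=x_{n+1}+\langle Px_{n+1},x_{n+1}\rangle J_{\tau_n}^{-1}Px_{n+1}.
\]
The iterates are nonzero, they converge to the only stationary point $0$, and $r_{n+1}/r_n\to1$. So Theorem~\ref{t:order}\ref{t:slow} holds, necessarily with $p=4$.

For a constant step size $\tau$, Theorem~\ref{t:leading} gives $\widehat x_n\to\nu$. The vector $\nu$ is an eigenvector of $J_\tau^{-1}P$, since otherwise $\|\widehat x_{n+1}-\widehat x_n\|\asymp r_n^2\asymp1/n$ would not be summable. A common eigenvector $\nu$ for $\tau=1$ and $\tau=1/2$ would make $P\nu$, $J_1\nu$, and $J_{1/2}\nu$ parallel. Then $\nu$ would be an eigenvector of $P$ on a coordinate axis, and there is none. By alternating the two step sizes on sufficiently long blocks, we can therefore bring $\widehat x_n$ arbitrarily close to each of two disjoint finite sets in turn. The resulting sequence satisfies \ref{A1}--\ref{A3} and has no limiting direction.
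\end{example}

\begin{example}[Linearly convergent sequences need not have a direction]
Let $C=\R$, $f(x)=x^2/2$, $g=0$, $\tau_n=1$, $\overline\lambda=0$, and $\mu_n=\overline\mu=\delta=1/4$. Then $8x_{n+1}=5x_n-x_{n-1}$. The characteristic roots are not real, so $x_n$ changes sign infinitely often when $x_0\neq0$. Thus Theorem~\ref{t:leading}\ref{t:secant} does not extend to case \ref{t:fast} of Theorem~\ref{t:order}.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For globally subanalytic data, the sublinear upper bounds of \cite{PDSSLI} can be replaced by exact rates. A sequence that does not converge linearly follows one of finitely many power laws, and the list of candidates does not depend on the step sizes or the extrapolation. When the parameters converge at a polynomial rate, the error has a leading term with a definite direction. As in \cite{PDSSLI}, we have relied on the smoothness of $g$, although only near the limit. Limits at which $g$ is nonsmooth, and limiting directions under periodic restarts, are not treated here.

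\end{document}
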